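# Well-Conditioned Systems of Extended General Variational Inequalities Require Superpolynomial Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system of two extended general variational inequalities in $\mathbb R^n$ whose data are held by two parties. We assume that under every constant perturbation of the operators $T_1,T_2$ the system has exactly one solution, which is a $\kappa$-Lipschitz function of the perturbation. We prove that locating the solution within $1/\kappa$ can require $2^{\min(n,\kappa)^c}$ bits of randomized communication, where $c>0$ is an absolute constant. In the hard systems the sets are subspaces, and all six operators are piecewise affine and close to the identity in Lipschitz seminorm. Good conditioning alone therefore cannot make a Gauss–Seidel or splitting method efficient, even with exact inverses and resolvents.

## 1 Introduction

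The paper [1] introduces a system of two extended general variational inequalities with six operators. It proposes Gauss–Seidel type algorithms that treat the inequalities in turn and do not invert any operator. Their convergence is studied under smallness conditions of contraction type.

Conditions of this kind make a problem well conditioned, and they also make an iteration converge. It is natural to ask whether good conditioning is enough. Can a system with a unique and stable solution be solved efficiently by some method that passes information between its two inequalities? Do inverses help?

We show that both answers are negative. Each party may compute anything from its own data, and we count only the bits exchanged. For systems that satisfy a global form of Robinson's strong regularity [13] with modulus $\kappa$, the cost can be $2^{\min(n,\kappa)^c}$. This is superpolynomial in $n$ already when $\kappa$ is a suitable power of $\log n$. The same bound holds for a single general variational inequality. It also holds for the projection equations of [1] when the residual of one Gauss–Seidel sweep is bi-Lipschitz. The hard operators are nonsmooth, and we do not optimize $c$.

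Exponential query lower bounds for Brouwer fixed points are due to Hirsch, Papadimitriou and Vavasis [10] and, with randomization, to Babichenko [2]. Roughgarden and Weinstein [14] began the study of the communication problem. Exponential bounds were obtained by Babichenko and Rubinstein [3], Göös and Rubinstein [9], and Ganor, Karthik and Pálvölgyi [7]. These works impose no global stability on the solution, and achieving it is the main difficulty here. For convex–concave saddle problems, polynomial upper and lower bounds on communication are known; see [12].

We use the theorem of [2] and the lifting theorem of Göös, Pitassi and Watson [8] as black boxes. The plan of lifting a fixed point problem comes from [14, 3]. Our construction also borrows dithering onto a lattice [6], workspace that is used and then restored exactly [5], and a doubling recursion in the spirit of Bennett's pebbling [4], which was applied to local search in [11].

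## 2 Preliminaries and Basic Results

Let $H=\mathbb R^n$, let $\Omega_1,\Omega_2\subset H$ be closed and convex, and let $T_i,g_i,h_i:H\to H$. The system of [1] asks for $x,y$ with $h_1(y)\in\Omega_1$, $h_2(x)\in\Omega_2$ and
$$
\begin{aligned}
\langle T_1x,\;g_1(v)-h_1(y)\rangle&\ge0\quad\text{whenever }g_1(v)\in\Omega_1,\\
\langle T_2y,\;g_2(v)-h_2(x)\rangle&\ge0\quad\text{whenever }g_2(v)\in\Omega_2.
\end{aligned}\tag{1}
$$
We also treat two related problems.

**I.** The *single inequality* asks for $x$ with $h(x)\in\Omega$ and $\langle Tx,v-h(x)\rangle\ge0$ for all $v\in\Omega$.

**II.** The *projection system*, on which the algorithms of [1] operate, is
$$h_1(y)=P_{\Omega_1}[g_1(x)-\varrho_1T_1x],\qquad h_2(x)=P_{\Omega_2}[g_2(y)-\varrho_2T_2y].\tag{2}$$
For $h_1=h_2=I$ it reads $y=Q_1(x)$, $x=Q_2(y)$. We call $Q_2\circ Q_1$ the *sweep*.

Although [1] identifies (1) with (2), they differ in general. Take $\Omega_i=H=\mathbb R$, $g_i=h_i=I$, $\varrho_i=1$, $T_1x=x$ and $T_2y=y-1$. Then (1) has the solution $(0,1)$ and (2) has the solution $(1,0)$. We therefore treat them separately.

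**Definition 1.** System (1) is *$\kappa$-regular* if:

- for all $a_1,a_2\in H$, the system with $T_i-a_i$ in place of $T_i$ has exactly one solution;
- this solution is a $\kappa$-Lipschitz function of $(a_1,a_2)$;
- it has norm at most $\kappa$ when $a_1=a_2=0$.

The definition for the single inequality is the same.

**Definition 2.** In a *protocol*, party $i$ knows $T_i,g_i,h_i$. For the single inequality, one party knows $T$ and the other knows $h$. The sets, the step sizes and a random string are public. The parties exchange bits, and the output is a function of these bits and the public data. On every instance it must be correct with probability at least $2/3$.

**Lemma 1** ([2]). *There are constants $\lambda_B,\varepsilon_B,c_B>0$ such that the following holds for large $q$. A randomized algorithm that, for every $f:[0,1]^q\to[0,1]^q$ that is $\lambda_B$-Lipschitz in the maximum norm, finds $x$ with $\|f(x)-x\|_\infty\le\varepsilon_B$ with probability at least $2/3$, needs at least $2^{c_Bq}$ values of $f$.*

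**Lemma 2** ([8, Theorem 2]). *Consider a search problem, possibly with a promise, on strings $z\in\{0,1\}^J$. For each $\iota\le J$, let one party hold an index $a_\iota\in\{1,\dots,J^{256}\}$ and the other a table of bits $b_\iota$, with $z_\iota=b_\iota(a_\iota)$. A protocol that solves the problem with $t$ bits yields a randomized algorithm that reads $O(t)$ bits of $z$ and succeeds with probability $2/3-o(1)$ as $J\to\infty$.*

## 3 Applications

In this section we show that a well-conditioned nonlinear equation can be written as a regular system whose data are divided between two parties.

**Definition 3.** A smooth diffeomorphism $F$ of $\mathbb R^d$ is *$M$-admissible* if $F-I$ is $\mathbb Z^d$-periodic and
$$d,\ |F-I|,\ \|DF\|,\ \|DF^{-1}\|\le M,\qquad \|D^2F\|\le2^M.$$
A family of such maps is *$Q$-hard* if no randomized algorithm making $Q$ evaluations finds $\xi$ with $|F(\xi)|\le1/4$, with probability at least $1/2$, for every $F$ in the family.

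**Lemma 3.** *For large $M$, a $Q$-hard family of $M$-admissible maps yields a family of pairs of piecewise affine maps $A:\mathbb R^d\to\mathbb R^D$, $B:\mathbb R^{d+D}\to\mathbb R^d$ such that:*

*(i) $D$, $\sup|A|$ and the Lipschitz constants of $A$ and $B$ are $M^{O(1)}$;*

*(ii) $\tilde F(\xi)=B(\xi,A(\xi))$ is a bijection, $\tilde F^{\pm1}$ are $2M$-Lipschitz, and $|\tilde F-I|\le2M$;*

*(iii) parties holding $A$ and $B$ need $\Omega(Q)$ bits to find $\xi$ with $|\tilde F(\xi)|\le1/8$;*

*(iv) the exact value of $A$ or $B$ at a public point can be conveyed with $M^{O(1)}$ bits.*

*Proof.* Use the nested Freudenthal triangulations of mesh $2^{-j}$, $j\ge0$. Put $\eta=1/(8M^2)$. Let $\phi_j$ be the piecewise affine interpolant of the vertex values of $F-I$, rounded to $\eta2^{-j}\mathbb Z^d$, and let $\phi_{-1}=0$. Take $j_*=O(M)$ with $2^{-j_*}\le\eta2^{-M}$, and set $\tilde F=I+\phi_{j_*}$.

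On each simplex, the partial derivatives of $\phi_j$ are difference quotients along edges parallel to the axes. Hence
$$\operatorname{Lip}(\tilde F-F)\le d(2^{M-j_*}+\eta)\le\frac1{4M},\qquad|\tilde F-F|\le\frac18 .$$
The contraction principle gives the properties of $\tilde F$ in (ii).

At a vertex of mesh $2^{-j}$, each coordinate of $\phi_j-\phi_{j-1}$ equals $\eta2^{-j}$ times an integer of size $M^{O(1)}$. This integer is determined by at most three values of $F$. Write its positive and negative parts in unary. This gives
$$\tilde F(\xi)=\xi+\sum_\iota z_\iota\,\varphi_\iota(\xi)\,e_\iota .$$
Here $z_\iota\in\{0,1\}$, $\varphi_\iota$ is a hat function of mesh and height $2^{-j}$, and $e_\iota$ is $\pm\eta$ times a coordinate vector. By periodicity only $2^{M^{O(1)}}$ distinct bits occur. Pad their number to a large power of two.

Colour each vertex by the sum of its integer coordinates modulo $d+1$. Group the indices $\iota$ into $M^{O(1)}$ classes according to mesh, colour, coordinate, sign and unary position. Within a class, at most one hat function is nonzero at any point.

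Share each bit as in Lemma 2, writing the index as $a_\iota\in\{0,1\}^{l}$ with $l=M^{O(1)}$. For each class $\mathcal C$, give $A$ the component $A_{\mathcal C}=\sum_{\iota\in\mathcal C}\varphi_\iota a_\iota$. Define
$$B(\xi,u)=\xi+\sum_{\mathcal C}\sum_{\iota\in\mathcal C}\sum_{a\in\{0,1\}^l}b_\iota(a)\Big(\varphi_\iota(\xi)-2\|u_{\mathcal C}-\varphi_\iota(\xi)a\|_\infty\Big)_+e_\iota .$$
At any point, at most one term of each class is nonzero. This proves (i) and (iv). For $u=A(\xi)$ only the terms with $a=a_\iota$ survive, so $B(\xi,A(\xi))=\tilde F(\xi)$. Finally, $|\tilde F(\xi)|\le1/8$ implies $|F(\xi)|\le1/4$, so (iii) follows from Lemma 2. ∎

In the following examples, $\ell=M^{O(1)}$ is a public number exceeding $1+\operatorname{Lip}A+\operatorname{Lip}B$.

**Example 1.** Write points of $H=\mathbb R^d\times\mathbb R^D\times\mathbb R^d$ as $(\xi,u,\eta)$, and put $\delta=1/(100\ell)$. Let $\Omega_1=\{(0,0,\eta)\}$, $\Omega_2=\{(\xi,0,0)\}$, $g_1=g_2=h_1=I$, and
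$$
\begin{aligned}
T_1(\xi,u,\eta)&=(\xi,\;u,\;\eta+\delta^2B(\xi,u/\delta)),\\
T_2(\xi,u,\eta)&=(\xi+\delta\eta,\;u,\;\eta),\\
h_2(\xi,u,\eta)&=(\xi,\;u-\delta A(\xi),\;\eta).
\end{aligned}
$$
Each operator differs from $I$ by a $\frac1{100}$-Lipschitz map. The perturbed system (1) says exactly that
$$x=(\xi,\delta A(\xi),0),\qquad y=(0,0,\eta),\qquad\delta^2\tilde F(\xi)=a_1',\qquad\delta\eta=a_2',$$
where $a_i'$ is the component of $a_i$ in $\Omega_i$. So the system is $M^{O(1)}$-regular.

**Example 2.** Write points as $(U,\xi)$ with $U=(\xi',u)\in\mathbb R^{d+D}$. Let $\Omega=\{U=0\}$ and
$$h(U,\xi)=\big(U-(\xi,A(\xi)),\;\ell^2\xi\big),\qquad T(U,\xi)=\big(\ell^2U,\;\xi-\xi'+B(U)\big).$$
By Young's inequality, both maps are strongly monotone with constant $1/2$. The perturbed single inequality says that $U=(\xi,A(\xi))$ and that $\tilde F(\xi)$ equals the component of the perturbation in $\Omega$. So it is $M^{O(1)}$-regular.

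**Example 3.** On $H=\mathbb R^{d+D}$ let
$$Q_1(\xi,u)=(\xi,A(\xi)),\qquad Q_2(\xi,u)=(\xi-B(\xi,u),0).$$
These maps arise from (2) with $\Omega_i=H$, $T_i=h_i=I$, $\varrho_i=\ell+1$ and $g_i=\varrho_iI+Q_i$. All six operators are strongly monotone with constant $1$. The residual of the sweep is
$$(I-Q_2\circ Q_1)(\xi,u)=(\tilde F(\xi),u).$$

## 4 Main Results

It remains to construct a $2^{k-1}$-hard family of $k^{O(1)}$-admissible maps. The notation of this construction is independent of that of Section 3.

Our map pushes one block of coordinates close to a lattice, and the target lies far from that lattice. To do so it borrows workspace by means of a secret shift. It restores the workspace exactly, and so reveals nothing, provided an auxiliary block is "safe". Either of two smaller copies of the construction can make that block safe. An algorithm must defeat these copies one after the other, which doubles its work at each level. A normalization keeps the distortion from multiplying across levels.

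Let $k$ be large. An integer constant $\Lambda$ and an integer $N=O(\log k)$ will be fixed after (8). Put
$$q=k^2,\quad p=(N+1)q,\quad m=p^5,\quad r_j=\Lambda^j,\quad R=r_N,\quad c_0=\tfrac1{100},\quad\gamma=\tfrac{c_0}{20}.$$
The letter $C$ denotes absolute constants. "Poly" means $k^{O(1)}$ with an exponent depending only on $\Lambda$; we may assume $N\le k$. A smooth map is *tame* if its derivatives of orders one to four are bounded by a poly.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and takes values in $(0,1)$ in between. All derivatives of $\psi$ vanish wherever its value is $0$ or $1$. Put $\zeta(v)=1-\psi(|v|^2-1)$.

A *block* is a copy of $\mathbb R^m$ with norm $|y|^2=m^{-1}\sum_ay_a^2$. Let $\Delta(y)$ be the distance from $y$ to $2\pi\mathbb Z^m$. Let $\nu_\rho(y)$ be the fraction of coordinates at distance at most $\rho$ from $\pi+2\pi\mathbb Z$. The sets $\{\nu_\rho\le\varepsilon\}$ are open, and Markov's inequality gives
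$$\nu_{\rho/2}(y+y')\le\nu_\rho(y)+4|y'|^2/\rho^2.\tag{3}$$

**Lemma 4.** *There is a linear isometry $E:\mathbb R^p\to\mathbb R^m$ such that, uniformly in unit vectors $v$ and $t>0$,*
$$m^{-1}\textstyle\sum_a(Ev)_a^4\le4,\qquad m^{-1}\#\{a:|(Ev)_a|\le t\}\le t+o(1).\tag{4}$$
*There is also a tame, $2\pi$-periodic, $C$-Lipschitz map $\beta:\mathbb R^m\to\mathbb R^p$ with $|\beta|\le1$ such that, if $\Delta(y)\le c_0$ and $|v|\le c_0$, then*
$$|\beta(y)|\le2\Delta(y),\qquad\beta(y+Ev)=\beta(y)+v.$$

*Proof.* Take independent standard Gaussian rows. Their empirical moment tensors of orders two and four have mean square error $O(p^4/m)=o(1)$ in Frobenius norm. By the Vapnik–Chervonenkis theorem, with high probability all slabs have empirical measure within $o(1)$ of their Gaussian measure. Multiplying on the right by a matrix $I+o(1)$ gives $E$.

Let $g(y)=E^*\sin y$. Then $|g(y)|\le\Delta(y)$, and (4) gives $\|I-E^*\operatorname{diag}(\cos y)E\|\le2\Delta(y)$. So if $\Delta(y)<1/12$, the map $v\mapsto v+g(y-Ev)$ is a $\frac12$-contraction of the ball $|v|\le1/6$. Its fixed point has norm at most $2\Delta(y)$. By the implicit function theorem it is tame in $y$, with first derivative at most $2$. Its uniqueness gives the translation rule.

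Finally, multiply the fixed point by a cutoff in $m^{-1}\sum_a(2-2\cos y_a)$ that equals $1$ below $50^{-2}$ and $0$ above $20^{-2}$. This quantity lies between $4\Delta^2/\pi^2$ and $\Delta^2$, so the product is defined everywhere and has the stated properties. ∎

Split $v\in\mathbb R^p$ into components $v^0,\dots,v^N\in\mathbb R^q$, and let $E_j$ be the corresponding restrictions of $E$. We call $\beta(y)$ the *reading* of $y$. On a block of *scale* $r$, all notions are transported by dilation; for example, the reading is $r\beta(y/r)$.

To *exchange* blocks $y,y'$ of scales $r,r'$, run the flow
$$\dot y=E(\text{reading of }y'),\qquad\dot y'=-E(\text{reading of }y)$$
for time $\pi/2$. A *partial* exchange runs for a fraction of this time. These maps and their inverses are $C$-Lipschitz. Lemma 4 gives the following rule.

> **(E)** Suppose the blocks are within $c_0r$ and $c_0r'$ of their lattices, and the pair of readings has norm at most $c_0\min(r,r')/2$. Then the flow rotates this pair, and each block moves by $E$ times the change in its reading. A full exchange swaps the readings up to a sign.

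From now on, $f$ is a map as in Lemma 1. The next lemma finds a shift that moves most coordinates away from $\pi$, unless it discovers an approximate fixed point of $f$.

**Lemma 5.** *Let $\varepsilon\in(0,1)$ depend only on $\Lambda$, and let $1/\mathrm{poly}\le t\le1$. There are $\rho\in[1/\mathrm{poly},t]$, independent of $f$, and tame periodic maps $w:\mathbb R^m\to\mathbb R^q$, $e:\mathbb R^m\to[0,\infty)$ with $|w|\le t$, such that:*

*(a) if $e(y)<1$ and $|v|\le\rho$, then $\nu_\rho\big(y+E_0(w(y)+v)\big)\le\varepsilon$;*

*(b) the germs of $w$ and $e$ at $y$ can be computed from $O(q)$ values of $f$, and if $e(y)>0$ this computation finds an $\varepsilon_B$-fixed point of $f$.*

*Proof.* We first smooth $f$. Let $\operatorname{pr}$ be the projection onto the cube. Consider the grids $t'(\mathbb Z^q+\frac j{q+1}\mathbf 1)$, $0\le j\le q$, where $t'=\varepsilon_B/(4\lambda_B)$. Each coordinate of a point is within $t'/(3q+3)$ of a rounding discontinuity for at most one grid. So there is a tame partition of unity whose $j$th member vanishes near the discontinuities for grid $j$. Use it to average the values of $f\circ\operatorname{pr}$ at the $q+1$ rounded points. The result $\tilde f$ is tame, takes values in the cube, and satisfies $\|\tilde f-f\circ\operatorname{pr}\|_\infty\le\varepsilon_B/4$.

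With $V=\tilde f(\sqrt q\,v)-\sqrt q\,v$, define
$$\mathcal B(v)=\zeta(v/4)\Big(v+\psi\big(\tfrac{16|V|}{\varepsilon_B}-1\big)\tfrac V{|V|}\Big),\qquad\bar e(v)=1-\psi\big(\tfrac{8|V|}{\varepsilon_B}-1\big).$$
Then $|\mathcal B|\le7$. If $\bar e(v)>0$, then $\operatorname{pr}(\sqrt q\,v)$ is an $\varepsilon_B$-fixed point of $f$. Moreover,
$$\bar e(v)<1\ \Longrightarrow\ |\mathcal B(v)-v|\ge1/2.\tag{5}$$
This is immediate for $|v|\le4$. For $|v|\ge4$, the angle between $V$ and $-v$ is at most $\arcsin\frac14$, so $|\mathcal B(v)|\le|v|-\frac12$.

We next describe one *round*, with radius $\rho\le1$. Let $\delta>0$ be a small constant depending on $\varepsilon$, and put $h=\delta^{1/4}\rho/40$ and $\rho'=\delta^{1/2}h$. Let $\mathbf e_a$ be the rows of $E_0$, and let $\bar y_a$ be the signed distance of $y_a$ from $\pi+2\pi\mathbb Z$. Take smooth weights $\omega_a\in[0,1]$ that equal $1$ for $|\bar y_a|\le\rho/2$ and $0$ for $|\bar y_a|\ge\rho$. Set
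$$\mathcal M=\tfrac1m\sum\omega_a\mathbf e_a\mathbf e_a^{\mathsf T},\quad b=-\tfrac1m\sum\omega_a\bar y_a\mathbf e_a,\quad\hat u=(\mathcal M+\delta^{1/2}I)^{-1}b,\quad u=h\mathcal B(\hat u/h).$$
We claim that if $\bar e(\hat u/h)<1$, then
$$\nu_{\rho'}(y+E_0u)\le\max\{\varepsilon/2,\ \nu_\rho(y)-\delta\}.\tag{6}$$

Suppose not. By (4), at most a fraction $\delta$ of the indices have $|\mathbf e_a\cdot u|>\rho/4$. Remove them from the indices counted on the left of (6), and call the remaining set $Z$. On $Z$ we have $\omega_a=1$ and $|\bar y_a+\mathbf e_a\cdot u|\le\rho'$.

The set $Z$ has density at least $\varepsilon/4$, so (4) gives $\mathcal M\succeq(\varepsilon^3/C)I$. The indices outside $Z$ with $\omega_a\ne0$ have density at most $2\delta$. Hölder's inequality and (4) give
$$|\mathcal Mu-b|\le\rho'+C\rho\delta^{3/4}+Ch\delta^{1/2}\le Ch\delta^{1/2}.$$
Hence $|u-\hat u|\le Ch\delta^{1/2}\varepsilon^{-3}<h/2$ for small $\delta$. This contradicts (5) and proves (6).

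Run $\lceil1/\delta\rceil$ rounds. Start with radius $t$, and replace $(y,\rho)$ by $(y+E_0u,\rho')$ after each round. Let $w$ be the sum of the vectors $u$, and let $e$ be the sum of the numbers $\bar e(\hat u/h)$. Then $|w|\le t$ and (b) holds. Part (a) follows from (6) and (3), after the final radius is reduced by a constant factor. ∎

We apply Lemma 5 three times, with parameters $\varepsilon_i,t_i$, and obtain $w_i,e_i,\rho_i$ for $i=0,1,2$. Put $\eta_0=c_0/(100\Lambda)$.

- Take $t_0=1/2$ and $\pi\sqrt{\varepsilon_0}=\eta_0/2$. The proof of Lemma 5 gives a radius $\rho_0$ that depends only on $\Lambda$.
- Take $t_1=1/2$ and $\pi\sqrt{2\varepsilon_1}=\eta_1/2$, where $\eta_1=\min(\eta_0,\gamma\rho_0/2)$. For $|u|\le2$, put
$$\operatorname{err}(y,u)=|u-w_1(y-E_0u)|^2/\rho_1^2 .$$
- Take $\varepsilon_2=\varepsilon_1$. Take $t_2=1/\mathrm{poly}$ so small that $36t_2^2\le\varepsilon_1\rho_1^2$ and $3t_2\,\psi(3\operatorname{err}-2)$ is $\frac12$-Lipschitz in $y$.

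Let $\rho_*=\frac18\min(\rho_0,\rho_1,\rho_2,\varepsilon_0,\eta_1)$. To *stamp* a block, apply to each coordinate the increasing diffeomorphism $S$ of $\mathbb R$ with $S(0)=0$ and $\tan(S(t)/2)=\frac14\rho_*^2\tan(t/2)$. Both $S$ and $S^{-1}$ are tame, and
$$\Delta(Sy)\le\rho_*+\pi\sqrt{\nu_{\rho_*}(y)}.\tag{7}$$
A block of scale $r_j$, $j\ge1$, is *ready* if it is within $\eta_0r_j$ of its lattice. Its reading then has norm at most $c_0r_{j-1}/50$. A block $y$ of scale $1$ is *safe* if $\nu_{\rho_*}(y)\le2\varepsilon_1$. In that case $\Delta(Sy)\le\eta_1$.

A *state* is a tuple $X=(y,x_1,\dots,x_N,z_1,\dots,z_N)$ of blocks, where $y$ has scale $1$ and $x_j,z_j$ have scale $r_j$. A *secret* $\sigma$ consists of vectors $\sigma_j\in[0,2\pi r_j)^m$. Let $\tilde\nu$ be the coordinate average of a smooth periodic bump, chosen tame with $\nu_{\rho_*}\le\tilde\nu\le\nu_{2\rho_*}$. Put
$$\Theta(X)=e_0(x_N/R)+\sum_{j=1}^N\psi\Big(\frac2{\varepsilon_0}\tilde\nu\Big(\frac{z_j+\sigma_j}{r_j}\Big)-1\Big).$$
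We say that $X$ *hits* $\sigma$ if the sum over $j$ is positive. By Hoeffding's inequality, a fixed $X$ hits a uniformly random secret with probability at most $Ne^{-m\varepsilon_0^2/8}$.

**Algorithm 1 (the map $G_\tau$).** For $\tau\in\mathbb R$ and $0\le l\le2N$, put $\alpha_l=\psi\big((2N+1)(2\tau/R-1)-l\big)$. Write $\chi$ for the current reading of $z_N$.

1. Add $\sigma_j$ to each $z_j$. Stamp $y$ and each $z_j$. Exchange $z_N$ successively with $z_{N-1},\dots,z_1,y$.
2. Add $\sum_j\alpha_{2j-1}\gamma r_{j-1}E_jw_0(x_j/r_j)$ to $z_N$.
3. Add $\alpha_0(\Lambda/\gamma)E_0\chi^j$ to each $x_j$. Then apply $(1-\alpha_0)I+\alpha_0S$ to $x_j$, at scale $r_j$.
4. For $j=N,\dots,1$, exchange $z_N$ with $x_j$ for the fraction $\alpha_{2j}$ of the full time.
5. Apply the inverse of the map in Step 1.

Each step is a diffeomorphism. We have $G_\tau=I$ for $\tau\le R/2$, and $G_\tau$ is independent of $\tau$ for $\tau\ge R$.

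Call the block $x_N$ *clean* if it is within $c_0R/4$ of its lattice and component $0$ of its reading has norm at most $2$.

**Lemma 6.** *Suppose $\Theta(X)<1$.*

*(a) If $\tau\ge R$, the block $x_N$ of $G_\tau(X)$ is clean.*

*(b) If $y$ is safe and $e_0(x_j/r_j)<1$ for all $j$, then near $(\tau,X)$ we have $G_\tau(y,x,z)=(G^0_\tau(y,x),z)$, where $G^0$ does not depend on $\sigma$.*

*Proof.* By (7), each $z_j$ is ready after stamping. So (E) applies in turn to the exchanges with $z_{N-1},\dots,z_1$, and these leave $|\chi|\le c_0/50$. The exchange with $y$ moves $z_N$ along the range of $E$ by at most $\pi/2$. Thus the reading $\chi_*$ after Step 1 satisfies $|\chi_*|\le2$.

If $\alpha_{2j-1}=1$, Step 3 shifts $x_j/r_j$ by $E_0\big(w_0+\chi_*^j/(\gamma r_{j-1})\big)$ and stamps it. By Lemma 5, this makes $x_j$ ready provided $e_0(x_j/r_j)<1$ and $|\chi_*|\le\gamma\rho_0r_{j-1}$.

(a) These conditions hold for $j=N$. Before Step 4 we have $|\chi|\le\gamma r_{N-1}+2$ and $|\chi^0|\le2$. By (E), the first exchange gives $x_N$ the reading $\pm\chi$, so $x_N$ is clean. It is not moved again.

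(b) Now (E) also applies to the exchange with $y$. So $\chi_*=\beta(Sy)$, and $|\chi_*|\le\gamma\rho_0$. Let $l$ be the largest index with $\alpha_{2l-1}>0$. If there is none, Steps 2 and 4 do nothing.

Otherwise $|\chi|\le c_0r_{l-1}/10$ before Step 4, and every $x_j$ with $\alpha_{2j}>0$ is ready. The possibly partial exchange with $x_l$ leaves $|\chi|\le c_0r_{l-1}/8$. The later exchanges are full, and the one with $x_j$ leaves $|\chi|\le c_0r_{j-1}/50$. Hence (E) applies throughout, and the final reading $\chi'$ has norm at most $c_0/8$.

In either case, $\chi'$ and the new blocks $x_j$ are functions of $(\tau,y,x)$ alone. By (E), the first inverse exchange in Step 5 returns $z_N$ exactly to its value before the exchange with $y$. The rest of Step 5 therefore restores every $z_j$. The final value of $y$ is $S^{-1}(Sy+E(\chi'-\chi_*))$. The hypotheses are open conditions, which completes the proof. ∎

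Algorithm 1 consists of $O(N)$ exchanges, each $C$-bi-Lipschitz, and boundedly many other steps. All of them are tame in $(\tau,X)$, as are their inverses. So there is a bound $L=C^N\,\mathrm{poly}$ for the derivatives of $G^{\pm1}$ of orders one to four. Enlarge $L$ so that it also bounds $k$, $1/\rho_*$, and the derivatives of the tame functions above and of those in (9) below. Choose sufficiently large absolute constants $c_1,c_2,c_3$, in this order, and require
$$K=\lceil L^{c_1}\rceil,\qquad\delta=K^{-c_2},\qquad R\ge K^{c_3},\qquad\mu=\frac1{KR}.\tag{8}$$
This is possible because $R=\Lambda^N$ and the base $C$ in $L$ is absolute. First take $\Lambda\ge2C^{2c_1c_3}$. Then take $N$ to be a large multiple of $\log k$. In particular, $R=k^{O(1)}$. Constants $C$ below do not depend on $c_1,c_2,c_3$.

Take the complete binary tree with $2^k-1$ nodes, and label the children of each node $1$ and $2$. Every node has its own secret. Nodes with the same depth and label share one state, so there are only $2k-1$ states.

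For each node we define a diffeomorphism $\Phi_\tau$ of its state and all deeper states. For a leaf, $\Phi_\tau=G_\tau$. In the units of an internal node, its children are shrunk by the factor $\mu$.

Let $b_i$ be the block $x_N$ of child $i$. It has scale $1/K$. Let $v_i$ be component $0$ of its reading, so that $|v_i|\le2\mu$ when $b_i$ is clean. Put $\operatorname{cut}_i(v)=\zeta(v/(2t_i))v$. This equals $v$ for $|v|\le2t_i$ and has norm at most $3t_i$. With $u=\operatorname{cut}_1(Kv_1/\gamma)$, define the following functions of $(\tau,X,u)$:
$$
\begin{gathered}
s=4\psi(2\tau/R)\big(1-\psi(2\Theta)\big),\qquad\theta_1=\psi(s),\qquad\lambda_1=\psi(s-1),\\
\theta_2=\psi(s-2)\,\psi(3\operatorname{err}(y,u)-1),\qquad\lambda_2=\psi(s-3)\,\psi(3\operatorname{err}(y,u)-2).
\end{gathered}\tag{9}
$$
They are always evaluated at the current point.

We define two maps, first in a *model* where $v_i\in\mathbb R^q$ is a free variable. In the model, $\tau$ is a parameter, and so is $u$ when $i=2$.

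The *correction* $\mathcal C_i$ performs, in this order,
$$v_i\leftarrow v_i+\lambda_i\gamma K^{-1}w_i(y),\qquad y\leftarrow y+\lambda_iE_0\operatorname{cut}_i(Kv_i/\gamma).$$
It is a diffeomorphism, because $\lambda_1$ does not depend on $y$ and because of the choice of $t_2$.

To define the *normalization* $\Pi_i$, let $v(X)$ be component $0$ of the reading of $x_N$. On tangent vectors to $X$, use the norm
$$\|\xi\|_*^2=|Dv\,\xi|^2+|\xi-E_0Dv\,\xi|^2,$$
where $E_0$ maps into the block $x_N$. This norm is $C$-equivalent to $|\xi|$. Also $|Dv\,\xi|\le\|\xi\|_*$, and $\|E_0\eta\|_*=|\eta|$ when $x_N$ is clean.

Pull back the form $\|\xi\|_*^2+|\eta|^2$ by the model map $G_\tau\circ\mathcal C_i$ at the point $(X,0)$. Write the result as a block matrix $(\mathsf g_{ab})$ with respect to $(X,v_i)$, and put
$$W=-\mathsf g_{11}^{-1}\mathsf g_{12},\qquad\Sigma=\mathsf g_{22}-\mathsf g_{21}\mathsf g_{11}^{-1}\mathsf g_{12}.$$
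The map $\Pi_i$ first runs the flow
$$\dot v_i=-\tfrac12\zeta(v_i/\delta)(\log\Sigma)v_i$$
for time $1$. It then adds $\zeta(v_i/\delta)Wv_i$ to $X$.

On the actual blocks we use the same formulas. We read $v_i$ from $b_i$, and we implement an increment or velocity $\eta$ of $v_i$ as the increment or velocity $E_0\eta$ of $b_i$.

**Algorithm 2 (the map $\Phi_\tau$ at an internal node).**

1. For $i=1$ and then $i=2$: apply the shrunken map $\Phi_{R\theta_i}$ of child $i$, then $\Pi_i$, then $\mathcal C_i$.
2. Apply $G_\tau$.

A child does not move the variables on which its parameter $\theta_i$ depends. With Lemma 7(a) below, this shows that $\Phi_\tau$ is a diffeomorphism. It equals $I$ for $\tau\le0$. It also commutes with translations by $2\pi R$ in each coordinate, because every scale divides $R$.

**Lemma 7.** *(a) The map $\Pi_i$ is a diffeomorphism with $\|D\Pi_i^{\pm1}\|\le K^C$. The map $\Pi_i-I$ and its first derivatives in $X$ and the parameters are bounded by $\delta K^C$. If $\lambda_i$ vanishes near a point, then $\Pi_i=\mathcal C_i=I$ near that point.*

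*(b) Suppose $b_i$ is clean. Then $\Gamma=G_\tau\circ\mathcal C_i\circ\Pi_i$ agrees locally with its model, and $|\partial_\tau\Gamma|\le L^C$. Its differential $(\xi,\eta)\mapsto(\xi',\eta')$ in the variables $(X,v_i)$ satisfies*
$$\frac{|\eta|}{1+1/k}\le\big(\|\xi'\|_*^2+|\eta'|^2\big)^{1/2}\le(1+1/k)|\eta|+K^C|\xi|.\tag{10}$$

*Proof.* (a) The matrices $W,\Sigma^{\pm1}$ and their first two derivatives are bounded by $K^C$. The vector field has size and Lipschitz constant in $b_i$ at most $C\delta\log K$ and $C\log K$, respectively. Its derivatives in the other variables are at most $\delta K^C$. Gronwall's inequality gives the bounds for the flow.

For fixed $b_i$, the second step perturbs the identity in $X$ by a $\delta K^C$-Lipschitz map. It is therefore invertible, with the stated bounds. Where $\lambda_i$ vanishes identically, $W=0$ and $\Sigma=I$.

(b) The total motion of $b_i$ is less than $c_0/K$, so Lemma 4 gives agreement with the model. At $v_i=0$,
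$$D\Pi_i(\xi,\eta)=(\xi+W\Sigma^{-1/2}\eta,\ \Sigma^{-1/2}\eta).$$
Hence the form pulled back by $\Gamma$ there is $\xi^{\mathsf T}\mathsf g_{11}\xi+|\eta|^2$. For $|v_i|\le2\mu$, the cutoffs in $\Pi_i$ equal $1$. So the form changes by a relative error of at most $K^C\mu\le1/(2k)$. This proves (10).

The factors $K^{-1}$ and $K$ in $\mathcal C_i$ cancel, so $|\partial_\tau\mathcal C_i|\le CL$. Also $|\partial_\tau G|\le L$, and $\Pi_i$ contributes at most $\delta K^C$. Thus $|\partial_\tau\Gamma|\le L^C$. ∎

Call child $i$ *live* at a given input if $\theta_i>0$ and the child's own function $\Theta$ is less than $1/2$ at its input.

**Lemma 8.** *(a) If $\tau\ge R$ and $\Theta<1/2$ at the input of a node, then its output block $x_N$ is clean.*

*(b) A child that is not live acts, to infinite order at the given point, as its map $G$ alone.*

*(c) If $\theta_i<1$, then $\Pi_i=\mathcal C_i=I$ near the current point.*

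*(d) If child $1$ is live, then $\theta_2=0$. In particular, at most one child is live.*

*Proof.* (a) Before $G_\tau$ is applied, only the normalizations change $\Theta$, and they change it by less than $1/2$. Apply Lemma 6(a).

(b) If the child is not a leaf, its function $s$ vanishes to infinite order.

(c) By (9), $\lambda_i$ vanishes near the point. Apply Lemma 7(a).

(d) If $\theta_1<1$, then $s<1$ and $X$ is unchanged, so $\theta_2=0$. If $\theta_1=1$, then $b_1$ is clean by (a), and $|v_1|\le K^C\mu$ after $\Pi_1$. The map $\mathcal C_1$ does not change $s$. If $s\le2$, then $\theta_2=0$. Otherwise $\lambda_1=1$, and $\mathcal C_1$ replaces $y$ by $y+E_0u$ with $|u-w_1(y)|\le K^C/R$. Hence $\operatorname{err}<1/3$ afterwards, and again $\theta_2=0$. ∎

At the root, define
$$F(\xi)=\frac{\Phi_R(2\pi R\,\xi)}{2\pi R}-\mathbf t,$$
where $\mathbf t$ has entries $1/2$ in the root's block $x_N$ and zeros elsewhere. If that block of $\Phi_R(2\pi R\xi)$ is clean, then $|F(\xi)|>1/4$. This remains true in the standard Euclidean norm, which is $\sqrt m$ times ours.

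**Lemma 9.** *For every $f$ and all secrets, $F$ is $k^{O(1)}$-admissible.*

*Proof.* For nodes of height at most a given value, take the suprema over all inputs of the following quantities:

- $\mathsf b=\|D\Phi\|$ and $\mathsf b'=\|D\Phi^{-1}\|$;
- $\mathsf s=|\partial_\tau\Phi|$ and $\mathsf s'=|\partial_\tau\Phi^{-1}|$;
- $\mathsf a$, the norm of the $X$-component of $D\Phi$, with values measured by $\|\cdot\|_*$;
- $\mathsf a'$, the norm of $D\Phi^{-1}$ on vectors in the $X$-directions, measured by $\|\cdot\|_*$.

A subscript $-$ denotes these bounds for the children. A change $d\theta_i$ moves the variables of child $i$ by at most $K^{-1}\mathsf s_-|d\theta_i|$. The same holds for the inverse, with $\mathsf s'_-$. We estimate the differentials at an arbitrary point.

If no child is live, all six quantities are at most $K^C$, by Lemmas 7(a) and 8(b). The same is true at a leaf.

Suppose child $i$ is live, and let $U$ denote its application. By Lemma 8, to first order,
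$$\Phi=\Gamma\circ U\circ\Xi .$$
Here $\Xi=I$ if $i=1$. If $i=2$, then $\Xi$ is the first stage of Algorithm 2. To first order it involves only $X$ and the state of child $1$, which $U$ does not move, and $\|D\Xi^{\pm1}\|\le K^C$. Since $\theta_2>0$, both $\theta_1$ and $\lambda_1$ equal $1$ locally. So $\tau$ enters $\Xi$ only through $\Pi_1$, and $|\partial_\tau\Xi^{\pm1}|\le\delta K^C$.

*Case $\theta_i<1$.* Here $\Gamma=G_\tau$ locally. The child is coupled to the other variables only through $\theta_i$, whose derivative in $(\tau,X)$ is at most $L$. The chain rule gives
$$
\begin{aligned}
\mathsf a&\le K^C,&\mathsf s&\le K^C+L^CK^{-1}\mathsf s_-,&\mathsf b&\le\mathsf b_-+K^C(1+\mathsf s_-),\\
\mathsf a'&\le K^C+L^CK^{-1}\mathsf s'_-,&\mathsf s'&\le K^C+L^CK^{-1}\mathsf s'_-,&\mathsf b'&\le\mathsf b'_-+K^C(1+\mathsf s'_-).
\end{aligned}
$$

*Case $\theta_i=1$.* Now $d\theta_i=0$ and $b_i$ is clean. The map $\Gamma$ reads the child only through $v_i$ and moves it only along $E_0$. By Lemma 7(b) and the properties of $\|\cdot\|_*$,
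$$
\begin{aligned}
\mathsf a&\le K^C+(1+1/k)\mathsf a_-,&\mathsf s&\le K^C,&\mathsf b&\le\mathsf b_-+K^C(1+\mathsf a_-),\\
\mathsf a'&\le K^C+(1+1/k)\mathsf a'_-,&\mathsf s'&\le K^C+L^C\mathsf a'_-,&\mathsf b'&\le\mathsf b'_-+K^C(1+\mathsf a'_-).
\end{aligned}
$$
For $\mathsf s'$ we used $\partial_\tau\Gamma^{-1}=-(D\Gamma)^{-1}\partial_\tau\Gamma$. By the left inequality in (10), its $v_i$-component is at most $L^C$.

By (8), $L^C\le\sqrt K/2$. Hence $\max(\mathsf a,\mathsf s,\mathsf a',\mathsf s'/\sqrt K)$ grows at each level by at most a factor $1+1/k$ and an added term $K^C$. It therefore stays below $3kK^C$. The quantities $\mathsf b,\mathsf b'$ grow additively, so all six are $k^{O(1)}$. Also $|\Phi_R-I|\le R\,\mathsf s$.

The chain rule for a second derivative is linear in the second derivatives of the factors. Its coefficients are now bounded by $k^{O(1)}$. So the bound on second derivatives in all variables, including $\tau$, grows by a factor $k^{O(1)}$ per level. At the root it is $k^{O(k)}$. Finally, the dimension is $(2k-1)(2N+1)m=k^{O(1)}$. ∎

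**Lemma 10.** *As $f$ and the secrets vary, the maps $F$ form a $2^{k-1}$-hard family.*

*Proof.* Number the nodes in post-order: first the subtree of child $1$, then that of child $2$, then the node itself.

Evaluate $F$ by following Algorithms 1 and 2, skipping children with $\theta_i=0$. Call the nodes reached *visited*. Whenever $w_i$ or $e_i$ is needed at a point, including inside the normalizations, compute the germs of both. Call the query *ordinary* if every value of $e_0,e_1,e_2$ so computed is zero. An evaluation uses at most $2^kk^{O(1)}$ values of $f$. By Lemma 5(b), a query that is not ordinary finds an $\varepsilon_B$-fixed point.

Two nodes that share a state cannot both be visited. Otherwise both children of their lowest common ancestor would have visited children, and so both would be live. With Lemma 8(c), this shows that each visited node receives its state unchanged from the query.

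*Claim.* If an ordinary query hits no secret of index at least $t$, its answer can be computed without the secrets of index greater than $t$.

If a child labelled $2$ is visited, its sibling is visited and is not live. Since the query is ordinary, the sibling's secret is hit, so the sibling has index less than $t$. A visited leaf is either the first node or immediately follows such a sibling in post-order. Thus every visited leaf has index at most $t$.

Consider a visited internal node of index greater than $t$. Its own secret is not hit. As long as its blocks $z_j$ are unchanged, $\Theta=0$, and so $s=4\psi(2\tau/R)$ to infinite order. If $\tau\le R/2$, then $G_\tau=I$ and the secret plays no role.

Suppose $\tau>R/2$, so that $s=4$. Child $2$ has index at least $t$, so its secret is not hit. Hence $b_2$ is clean whenever $\theta_2=1$. The map $G_\tau$ is used at three points: the model points $\mathcal C_1(X,0)$ and $\mathcal C_2(X,0)$, and the actual output of $\mathcal C_2$. We check that $y$ is safe at each.

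- For $\mathcal C_1(X,0)$ we have $\lambda_1=1$, and Lemma 5(a) applies.
- Suppose $\mathcal C_2$ acts with $\lambda_2=1$. Then $v_2=0$ at the model point. At the actual point, Lemma 8(c) forces $\theta_2=1$, so $K|v_2|/\gamma\le K^C/R\le\rho_2$. In both cases Lemma 5(a) applies.
- Suppose $\mathcal C_2$ acts with $\lambda_2<1$. Then $\operatorname{err}(y,u)<1$. Lemma 5(a), applied at $y-E_0u$, gives $\nu_{\rho_1}(y)\le\varepsilon_1$. Since $\mathcal C_2$ moves $y$ by at most $3t_2$, the result is safe by (3).

Apply Lemma 6(b) at these points in turn. Near each of them, $G_\tau$ equals $G_\tau^0$ on $(y,x)$ and the identity on $z$. So the pulled-back forms are independent of the secret, and they have no cross terms between $z$ and the other variables. The normalizations are therefore independent of the secret and leave $z$ unchanged. This proves the claim: at all nodes of index greater than $t$, we may replace $\Theta$ by $0$ and $G$ by $G^0$.

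Now fix $f$ and choose the secrets independently and uniformly. Consider an algorithm with $2^{k-1}$ queries, and count its output as one more query. In an *ideal run*, answer query $t$ by the computation just described, or arbitrarily if that computation is undefined.

In the ideal run, query $t$ is independent of all secrets of index at least $t$. So the probability that, for some $t$, query $t$ hits such a secret is at most
$$4^kNe^{-m\varepsilon_0^2/8}=o(1).$$
Outside this event, the claim shows that the real and ideal runs agree as long as the real queries are ordinary. If all of them are ordinary, then $\Theta=0$ at the root for the last query. Lemma 8(a) then gives $|F|>1/4$ there.

An algorithm that succeeds with probability $1/2$ must therefore make a query that is not ordinary with probability at least $1/2-o(1)$. Simulate it three times with fresh secrets. For every $f$, this finds an $\varepsilon_B$-fixed point with probability greater than $2/3$, using at most $4^kk^{O(1)}$ values of $f$. Since $q=k^2$, this contradicts Lemma 1. ∎

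**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds whenever $\min(n,\kappa)$ is sufficiently large. For each class below, with piecewise affine operators on $\mathbb R^n$, every protocol that finds a point within $1/\kappa$ of the solution exchanges at least*
$$2^{\min(n,\kappa)^c}$$
*bits on some instance.*

*(a) The $\kappa$-regular systems (1) in which $\Omega_1,\Omega_2$ are coordinate subspaces and each of the six operators differs from $I$ by a $\frac1{100}$-Lipschitz map.*

*(b) The $\kappa$-regular single inequalities in which $\Omega$ is a subspace and $T,h$ are $\kappa$-Lipschitz and strongly monotone with constant $1/2$.*

*(c) The projection systems (2) with $\Omega_i=H$ and $h_i=I$ in which all operators are $\kappa$-Lipschitz and strongly monotone with constant $1$, the solution has norm at most $\kappa$, and $I-Q_2\circ Q_1$ is a $\kappa$-Lipschitz bijection with $\kappa$-Lipschitz inverse.*

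*Proof.* Lemmas 9 and 10 supply the hypothesis of Lemma 3 with $M=k^{O(1)}$ and $Q=2^{k-1}$. Take $k=\lfloor\min(n,\kappa)^{c'}\rfloor$ for a small absolute constant $c'>0$. Then the dimensions in Examples 1–3 are at most $n$, and their constants are at most $\kappa$. Append zero components to $A$ to make the dimension exactly $n$.

In each example, a point within $1/\kappa$ of the solution gives $\xi$ with $|\tilde F(\xi)|\le2M/\kappa\le1/8$. By Lemma 3(iii), this requires $\Omega(2^k)$ bits. Take $c=c'/2$. ∎

**Corollary 1.** *With a smaller $c$, the bound in Theorem 1(a) also applies to the number of calls made by any randomized method that uses exact real values of the six operators, their inverses and their resolvents.*

*Proof.* In Example 1, each inverse and each resolvent is computed by triangular substitution from at most one value of $A$ or $B$. The parties can simulate the method together, using $k^{O(1)}$ bits per call by Lemma 3(iv). ∎

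## 5 Conclusion

Unique solvability and global Lipschitz stability do not make a system of extended general variational inequalities efficiently solvable by exchanging information between its two inequalities. This holds even when all six operators are strongly monotone and have exact inverses available. Any polynomial guarantee for Gauss–Seidel or splitting methods must use further structure, such as a contraction property or smoothness.

The modulus $\kappa$ in our hard systems grows, although polylogarithmic growth suffices for a superpolynomial bound. Our regularity also concerns perturbations of $T_1,T_2$ only. We have not proved the communication bound for constant $\kappa$, or under global stability with respect to simultaneous translations of the sets.
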